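# Patches across Bottlenecks: Tight Bounds for Spectral Graph Segmentation without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchGT forms the tokens of a graph Transformer by running $k$-means on the Laplacian eigenvectors below a threshold $\gamma$. Its analysis of information bottlenecks assumes that each patch stays on one side of a small cut. We ask how many patches can instead straddle a cut of $m$ edges in a graph with $n$ nodes. If patches were connected, the answer would be at most $m$. We show that on graphs of bounded degree the worst case is $\Theta(\sqrt{mn})$ for every fixed rational $\gamma\in(0,1)$, and $\Theta(m^{1/3}n^{2/3})$ when the threshold is arbitrary. These rates describe the number of well-fitted patches that straddle the cut. With no assumption on fit, they also describe the extra $k$-means cost of respecting the cut. The upper bounds follow from an optimal perturbation theorem for the eigenspaces of unweighted graphs, which needs no eigengap.

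## 1 Introduction

Transformers for images work on patches, and each patch is a contiguous region by construction. On graphs, patches have to be computed. PatchGT, proposed by Gao et al. [1], computes them by spectral clustering. It keeps the $k$ eigenvectors of the normalized Laplacian with eigenvalue at most $\gamma$, and it groups the nodes into $k$ patches by $k$-means.

Gao et al. give two geometric reasons for this choice. Trainable clustering may merge distant nodes, while spectral patches are expected to be local. Spectral patches are also expected to follow small cuts, which obstruct message passing [2]. Their bottleneck analysis considers a regular graph with $m$ edges between a node set $S$ and its complement $T$, and it takes $S$ and $T$ to be the patches.

This leaves a basic question: *do the computed patches respect the bottleneck?* The usual theory of spectral clustering does not answer it. That theory needs a gap in the spectrum, and a threshold shared by a whole dataset need not fall in one.

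We determine the worst case up to constant factors. It depends on the arithmetic of the threshold. Our contributions are the following.

- We prove that editing $m$ edges of a sparse unweighted graph moves its spectral projector by $O(m^{1/3}n^{2/3})$ in trace norm. At a fixed rational threshold the bound is $O(\sqrt{mn})$ (Theorem 1).
- We deduce the same bounds for the number of well-fitted patches that straddle a bottleneck, and for the cost of respecting it (Theorem 2).
- We construct regular graphs that attain both bounds (Theorem 3). On these graphs $k$-means has a unique optimum and every patch fits well, yet many patches consist of two distant halves on opposite sides of the cut.

## 2 Related Work

Fiedler [3] proved connectivity for the sign cut of the second eigenvector. Oveis Gharan and Trevisan [4] obtain well-connected clusters by a different algorithm. Standard guarantees for $k$-means on eigenvectors [5], and for stability under edge changes [6, 7], depend on an eigengap. For a perturbation of rank $\rho$, displacement-rank estimates [8] give a trace-norm bound of order $\rho\log(1/\mathrm{gap})$. This is vacuous when the gap is exponentially small in $n$. Our Lemma 1 uses an elementary form of that argument.

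Lück [9] used integrality of the characteristic polynomial to limit the number of eigenvalues near zero. Extensions to arbitrary points appear in [10, 11], and the use of discriminants goes back to Mahler [12]. Our eigenvalue counts are versions of these arguments. We know of no earlier polynomial rate, valid for all sparse graphs at a prescribed threshold, for the movement of the eigenspaces themselves.

Our lower bounds borrow the nested pairs of the *rainbow chain* from physics [13, 14], which is analyzed by the decimation of Dasgupta and Ma [15]. That chain has exponentially varying weights. We produce them with dimerized paths, as in [16]. The second construction uses high powers of an exponentially small eigenvalue. This is the idea behind Mignotte's polynomials [17], which Abrams et al. [18] realized by non-symmetric matrices.

## 3 Patches and Bottlenecks

### 3.1 Background

Let $G$ be a simple graph with $n$ nodes, no isolated nodes, and average degree $\bar d$. Its normalized Laplacian is $L=I-D^{-1/2}AD^{-1/2}$. For $\gamma\in[0,2]$, let $P$ be the projector onto the eigenvectors with eigenvalue at most $\gamma$, and let $k$ be its rank. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Logarithms have base 2.

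**Patches.** The points that PatchGT clusters are isometric to the vectors $x_v=Pe_v$. For a partition $\mathcal P$ into $k$ patches, put $\phi_C=\mathbf 1_C/\sqrt{|C|}$ and $\Pi=\sum_C\phi_C\phi_C^\top$. The $k$-means objective is
$$\mathrm{cost}(\mathcal P)=\sum_{C\in\mathcal P}\sum_{v\in C}\|x_v-\bar x_C\|^2=k-\operatorname{tr}(P\Pi),\tag{1}$$
where $\bar x_C$ is the mean over $C$. The cost vanishes exactly when $x_v=\mathbf 1_C/|C|$ for all $C$ and all $v\in C$. We call a patch $C$ **sharp** if this holds up to ten percent:
$$\big\|x_v-\mathbf 1_C/|C|\big\|\le 0.1/\sqrt{|C|}\qquad\text{for all }v\in C.$$

**Bottlenecks.** Let $(S,T)$ be a cut. A patch **straddles** it if each side contains at least a third of the patch. A partition **respects** it if each patch lies within one side. For $k\ge2$, the **price** of the cut is the least cost of a $k$-partition that respects it, minus the least cost of any $k$-partition.

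### 3.2 Graph design

Our examples start from a weighted graph $B$. Lemma 5 converts it into a simple regular graph.

**Building blocks.** Fix a large integer $M$. A *dimer* is a pair of nodes joined by an edge of weight $M$. All other edges have weight 1. A *wire* of length $t$ between $u$ and $v$ is a path $u,y_1,y_1',\dots,y_t,y_t',v$ in which each $y_iy_i'$ is a dimer. A *comb* of length $t$ is a path $z_1,\dots,z_t$, called its *spine*, in which each $z_i$ forms a dimer with a new leaf.

**The backbone.** Let $\ell_1,\dots,\ell_r\ge2$ be integers of alternating parity with $\ell_1=2$. Put $t_j=(\ell_j+\ell_{j+1}-1)/2$. A *chain* has *sites* $a_1,\dots,a_r,b_1,\dots,b_r$ and the following wires:

- one of length 2 between $a_1$ and $b_1$;
- one of length $t_j$ between $a_j$ and $a_{j+1}$, for each $j<r$;
- one of length $t_j+1$ between $b_j$ and $b_{j+1}$, for each $j<r$.

The backbone consists of $\kappa$ chains and two combs of length $\kappa$. In the $i$-th chain, $a_r$ is joined to the $i$-th spine node of the first comb, and $b_r$ to that of the second. The bottleneck consists of the middle edges of the $\kappa$ wires between $a_1$ and $b_1$.

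**Design (a).** Take $\ell_j=3j-1$ and let $B$ be the backbone. It has $O(\kappa r^2)$ nodes. The *intended patches* are the dimers and the pairs $\{a_j,b_j\}$.

**Design (b).** Take $r=s^2$ with $s$ even. For $j=(h-1)s+i$ with $1\le h,i\le s$, put $\ell_j=3i-1$, and say that $a_j$ and $b_j$ have *level* $h$.

A *resonator* has two nodes $w,w'$ joined by a wire of length $8s$. Each of these two nodes is also joined to the first spine node of its own comb of length $s$. Give every site its own resonator, and identify a site of level $h$ with the $h$-th spine node in the comb of $w$.

The resulting graph $B$ has $O(\kappa s^3)$ nodes. The intended patches are the dimers and, for each pair $a_j,b_j$, the four nodes $w,w'$ of their two resonators.

## 4 Theoretical Analysis

This section states the results. The proofs are in the appendix.

### 4.1 Stability without an eigengap

Define
$$\Phi(\rho)=14\big(\rho\,n^2\log(2\bar d^{\,2})\big)^{1/3}.$$
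If $\gamma=p/q$ with integers $p$ and $q\ge1$, replace $\Phi(\rho)$ by the smaller of this value and
$$9\sqrt{\rho\,n\log(2q\bar d)}.$$

**Theorem 1.** *Let $L'$ be any real symmetric matrix with $\operatorname{rank}(L-L')\le\rho$. Let $P'$ be its projector for eigenvalues at most $\gamma$. Then $\|P-P'\|_*\le\Phi(\rho)$.*

Editing $m$ edges changes at most $2m$ rows and columns of $L$, so the theorem applies with $\rho=4m$. All thresholds searched in [1] have $q\le10$.

The proof has two parts. Each dyadic scale of distances from $\gamma$ contributes only $O(\rho)$ to the trace norm. Integrality then prevents many eigenvalues from lying at very fine scales.

### 4.2 Limiting the patches across a bottleneck

**Theorem 2.** *Suppose $m$ edges join $S$ and $T$. In any partition, at most $5\Phi(2m)$ sharp patches straddle the cut. If $k\ge2$, the price of the cut is at most $\Phi(2m)+2$.*

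Cutting a graph in many places gives a locality guarantee. We state it for planar graphs, which include most molecular graphs.

**Corollary 1.** *Let $G$ be planar, $\gamma=p/q$ and $R\ge1$. All but $O\big(n\sqrt{\log(2q)/R}\big)$ sharp patches have more than two thirds of their nodes within distance $R$ of one another.*

### 4.3 Both bounds are attained

**Theorem 3.** *For every rational $\gamma_0\in(0,1)$ there are constants $\tau$ and $c>0$ such that the following holds whenever $1/c\le m\le cn$.*

*(a) There is a connected simple $\tau$-regular graph with at most $n$ nodes, and a cut with at most $m$ edges, such that at threshold $\gamma_0$:*

- *$k$-means has a unique optimal partition, and all its patches are sharp;*
- *at least $c\sqrt{mn}$ of these patches consist of two equal halves on opposite sides of the cut, at distance at least $cn/m$ from each other;*
- *the price of the cut is at least $c\sqrt{mn}$.*

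*(b) There is another such graph and cut, and a threshold $\gamma\in(0,\gamma_0)$, for which the same statements hold with $m^{1/3}n^{2/3}$ in place of $\sqrt{mn}$.*

Thus a bottleneck of constant size can be straddled by order $\sqrt n$ patches at every threshold used in [1]. This happens even though the embedding consists of $k$ tight, well-separated groups.

Deleting the cut edges in these examples makes $P'$ block diagonal. By inequality (3) below, both rates in Theorem 1 are therefore optimal, even for $\|P-P'\|_F^2$.

The mechanism is as follows. A wire of length $t$ acts like an edge of weight $(-M)^{-t}$. The pair $a_1,b_1$ is coupled most strongly and forms a patch. Eliminating it creates a coupling between $a_2$ and $b_2$, which form the next patch, and so on outward. Design (a) spends order $j$ nodes on the $j$-th pair. In design (b), a single comb tooth attenuates by $M^{-\Theta(s)}$, so each of the $s^2$ pairs needs only $O(s)$ nodes.

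## 5 Conclusion and Limitations

Spectral patches need not be connected or stay on one side of a bottleneck. On unweighted graphs of bounded degree, the worst violation has order $\sqrt{mn}$ at a fixed rational threshold and $m^{1/3}n^{2/3}$ in general.

The count of straddling patches covers sharp patches only, although the bound on the price is unconditional. Our examples have large constant degree and are not molecules, and the threshold in Theorem 3(b) depends on $n/m$. We do not know whether the logarithmic dependence on $\bar d$ is necessary. We have not measured the effect on benchmark data.

## A Appendix

### A.1 Proof of Theorem 1

We may assume $1\le\rho\le n$. Let $\mu(\lambda)$ be the multiplicity of $\lambda$ as an eigenvalue of $L$.

**Lemma 1.** *For every integer $t\ge1$,*
$$\|P-P'\|_*\le4\rho t+N_t,\qquad N_t=\sum_{|\lambda-\gamma|\le2^{1-t}}\min(\mu(\lambda),\rho),\tag{2}$$
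*where the sum is over distinct eigenvalues of $L$.*

*Proof.* Call $(-\infty,\gamma]$ and $(\gamma,\infty)$ the two sides. Let $Q$ be a spectral projector of $L$ for some eigenvalues on one side. Let $Q'$ be the spectral projector of $L'$ for the whole other side. Then $Q(P-P')=\pm X$, where $X=QQ'$ has norm at most 1.

Suppose $Q$ belongs to a single eigenvalue $\lambda$. A vector in its range that lies in $\ker(L-L')$ is a $\lambda$-eigenvector of $L'$, so $Q'$ annihilates it. Hence $\|X\|_*\le\operatorname{rank}X\le\min(\mu(\lambda),\rho)$.

Suppose instead that $Q$ belongs to a band $a<|\lambda-\gamma|\le2a$ on one side, with midpoint $z$. Then $\|(L-z)Q\|\le a/2$. Let $K$ be the inverse of $L'-z$ on the range of $Q'$, extended by zero, so that $\|K\|\le2/(3a)$. Multiplying
$$(L-z)X-X(L'-z)=Q(L-L')Q'$$
on the right by $K$ shows that $Y=X-(L-z)QXK$ has rank at most $\rho$. Also $\|Y\|\le4/3$. Therefore $\|X\|_*\le\frac13\|X\|_*+\frac43\rho$, which gives $\|X\|_*\le2\rho$.

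Now sum over the $2t$ bands with $a=1,\frac12,\dots,2^{1-t}$ and over the remaining eigenvalues. ∎

Put $\Delta=\det D\le\bar d^{\,n}$. The polynomial
$$f(x)=\det(xD-D+A)=\Delta\prod_i(x-\lambda_i)$$
has integer coefficients.

**Rational thresholds.** The polynomial $q^nf(y+p/q)$ also has integer coefficients. Its lowest nonzero coefficient gives
$$\prod_{\lambda_i\ne\gamma}|\lambda_i-\gamma|\ge(q\bar d)^{-n}.$$
Every factor is at most 2. Hence at most $\beta/t$ factors are at most $2^{1-t}$, where $\beta=n\log(2q\bar d)\ge\rho$. It follows that $N_t\le\rho+\beta/t$. With $t=\lceil\frac12\sqrt{\beta/\rho}\rceil$, the bound (2) is at most $4\sqrt{\rho\beta}+5\rho\le9\sqrt{\rho\beta}$.

**Arbitrary thresholds.** The resultant in $x$ of $f(x)$ and $f(x+y)$ is
$$\Delta^{2n}\prod_{i,j}(y+\lambda_i-\lambda_j)\in\mathbb Z[y].$$
Its lowest nonzero coefficient gives
$$\prod_{(i,j):\,\lambda_i\ne\lambda_j}|\lambda_i-\lambda_j|\ge\bar d^{\,-2n^2}.$$
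Every factor is at most 2. At least $N_t(N_t-\rho)$ factors come from two unequal eigenvalues within $2^{1-t}$ of $\gamma$, and each of these is at most $2\cdot2^{1-t}$. Thus
$$(t-1)N_t(N_t-\rho)\le\beta':=n^2\log(2\bar d^{\,2}),$$
and $N_t\le\rho+\sqrt{\beta'/(t-1)}$ for $t\ge2$. Take $t-1=\lceil(\beta'/\rho^2)^{1/3}\rceil$. Since $\rho^2\le\beta'$, the bound (2) is at most $5(\rho\beta')^{1/3}+9\rho\le14(\rho\beta')^{1/3}$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Obtain $L'$ from $L$ by setting the entries of the cut edges to zero. Then $\operatorname{rank}(L-L')\le2m$, and $P'$ is block diagonal with respect to $S$ and $T$.

**The count.** Let $C$ be a sharp straddling patch and let $v\in C$. On the side not containing $v$, the vector $(P-P')e_v$ agrees with $x_v$. Its norm is therefore at least $(\sqrt{1/3}-0.1)/\sqrt{|C|}$, whose square exceeds $1/(5|C|)$. Summing over nodes and using $\|P-P'\|\le1$ gives
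$$\tfrac15\,\#\{\text{sharp straddling patches}\}\le\|P-P'\|_F^2\le\|P-P'\|_*.\tag{3}$$
Theorem 1 bounds the right side.

**The price.** Start with an optimal partition, with projector $\Pi$. If $C$ meets both sides, then $\phi_C^\top P'\phi_C$ is a convex combination of the corresponding values for $C\cap S$ and $C\cap T$. Replace $C$ by the part with the larger value.

Next discard two of the $k$ sets, which loses at most 2. Collect all uncovered nodes into at most two patches, one on each side. If there are fewer than $k$ patches, split some of them, which cannot decrease the total value.

The new partition respects the cut, and its projector $\Pi'$ satisfies $\operatorname{tr}(P'(\Pi-\Pi'))\le2$. Since $\|\Pi-\Pi'\|\le1$, equation (1) shows that its extra cost is
$$\operatorname{tr}(P(\Pi-\Pi'))\le2+\|P-P'\|_*\le2+\Phi(2m).$$

**The corollary.** By [19], one can delete $O(n/R)$ edges of a planar graph so that any two nodes in the same remaining component are within distance $R$ in the original graph. Define $L'$ from these edges. The proof of (3) applies to every sharp patch that has at most two thirds of its nodes in each component. Apply Theorem 1 with $\bar d<6$. ∎

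### A.3 Proof of Theorem 3

We use four lemmas. The first shows that sharpness identifies the $k$-means optimum.

**Lemma 2.** *If all $k$ patches of $\mathcal P$ are sharp, then $\mathcal P$ is the unique optimum. If a cut bisects $N$ of its patches, then the price of the cut is at least $0.06N$.*

*Proof.* Give each $C\in\mathcal P$ the ball of radius $0.5/\sqrt{|C|}$ around $\mathbf 1_C/|C|$. These centers are orthogonal and have norms $1/\sqrt{|C|}$, so the balls are disjoint.

Let $\mathcal Q$ be any $k$-partition. Let $g_C$ be what the nodes of $C$ pay under $\mathcal Q$ minus what they pay under $\mathcal P$. Under $\mathcal P$ they pay at most $0.01$ in total. Under $\mathcal Q$, a node of $C$ whose centroid lies outside the ball of $C$ pays at least $0.16/|C|$. So $g_C\ge-0.01$ always, and $g_C\ge0.15$ if the ball contains no centroid of $\mathcal Q$.

Suppose the ball contains exactly one centroid. Let $C_1\subseteq C$ be the nodes assigned to it, and put $\theta_C=1-|C_1|/|C|$. As a trial center for $C$, use the mean of $C_1$, or any embedded point of $C$ if $C_1$ is empty. This center is within $0.2/\sqrt{|C|}$ of every point of $C$. Hence $g_C\ge(0.16-0.04)\theta_C$.

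There are $k$ balls and $k$ centroids, so empty balls are at least as numerous as balls with several centroids. Therefore
$$\mathrm{cost}(\mathcal Q)-\mathrm{cost}(\mathcal P)\ge0.07\,\#\{\text{balls without exactly one centroid}\}+0.12\sum\theta_C,$$
where the sum is over the other balls. The right side vanishes only if $\mathcal Q=\mathcal P$. If $\mathcal Q$ respects the cut, each bisected patch contributes at least $0.06$. ∎

In Lemmas 3 and 4, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero as $M\to\infty$, uniformly in $\kappa,r,s$. For matrices both refer to the operator norm.

Write $J\sim Y$ if $J=X^\top YX$ with $\|X-I\|=o(1)$. *Eliminating* an invertible block $J_{11}$ means using the identity
$$J=X^\top\big(J_{11}\oplus(J_{22}-J_{21}J_{11}^{-1}J_{12})\big)X,\qquad X=\begin{pmatrix}I&J_{11}^{-1}J_{12}\\0&I\end{pmatrix}.$$
We call $J_{11}^{-1}J_{12}$ the *multiplier*. The second summand is the Schur complement, which may be computed in stages.

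Call a symmetric matrix *nearly diagonal* in an orthonormal basis if it is block diagonal and each block has the form $Y^\circ+F$, with $Y^\circ$ diagonal and invertible and $\|F\|\,\|(Y^\circ)^{-1}\|=o(1)$. Each basis vector receives the sign of its entry in $Y^\circ$. Different blocks may have very different scales.

**Lemma 3.** *Suppose $J\sim Y$, where $Y$ is nearly diagonal, and let $M$ be large. Then $J$ is invertible and has one positive eigenvalue for each positive basis vector. Each basis vector is within $o(1)$ of the spectral subspace of $J$ with its sign.*

*Proof.* The claims about eigenvalues follow from Weyl's inequality in each block and Sylvester's law of inertia. Let $f$ be a basis vector with $Y^\circ f=\delta f$, and put $g=X^{-1}f=f+o(1)$. Then $Jg=X^\top(\delta f+Ff)$, so $\|(J-\delta)g\|=o(|\delta|)$. Eigenvalues of the opposite sign are at distance at least $|\delta|$ from $\delta$. Hence the component of $g$ along their eigenvectors is $o(1)$. ∎

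Let $W$ be the weight matrix of $B$, let $d_v$ be its weighted degrees, and put $D_B=\operatorname{diag}(d_v)$. For an intended patch $C$, let $\psi_C$ be the unit vector in the direction of $D_B^{1/2}\mathbf 1_C$.

**Lemma 4.** *Take $\varepsilon=0$ in design (a), and a suitable $\varepsilon\in(0,M^{-8s}]$ in design (b). Then*
$$J=D_B^{-1/2}WD_B^{-1/2}-\varepsilon I$$
*is invertible and has one positive eigenvalue per intended patch. Its positive spectral projector $P_B$ satisfies*
$$\|P_Be_v-\langle\psi_C,e_v\rangle\psi_C\|=o(1)\qquad\text{for every intended patch }C\text{ and }v\in C.$$

*Proof.* We show that $J\sim Y$, where $Y$ is nearly diagonal in a basis with two properties. Each basis vector is supported on one intended patch. Each patch $C$ supports exactly one positive vector, and this vector is $\psi_C+o(1)$. Since patches have at most four nodes, Lemma 3 then gives the result.

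**Step 1: the dimers.** Call a node *light* if it lies in no dimer. Light nodes have degree 2, and every node meets at most four unit edges. The block of $J$ on the dimer nodes is $\Sigma+O(1/M)$, where $\Sigma$ swaps the ends of each dimer. The block between dimer nodes and light nodes is $O(M^{-1/2})$. Eliminating the dimer nodes gives
$$J\sim(\Sigma+O(1/M))\oplus\tfrac12Z,$$
where $Z$ is the Schur complement of $W-\varepsilon D_B$ onto the light nodes. The first summand has the required form in the basis $(e_y\pm e_{y'})/\sqrt2$. It remains to treat $Z$.

**Step 2: the backbone at $\varepsilon=0$.** Eliminate the dimers of a wire of length $t$ one at a time. This leaves the entry $(-M)^{-t}$ between its endpoints and adds nothing to the diagonal. A comb has matrix $\left(\begin{smallmatrix}*&MI\\MI&0\end{smallmatrix}\right)$, whose inverse vanishes on the spine block. So the two backbone combs contribute nothing.

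Let $H_0$ be the resulting matrix on the sites. Put
$$\delta_j=M^{-\ell_j},\qquad u_j=(-M)^{-t_j},\qquad u_j'=(-M)^{-t_j-1},$$
with $u_r=u_r'=0$. Then $u_ju_j'=-\delta_j\delta_{j+1}$ for $j<r$. Using site names as coordinates, the quadratic form of $H_0$ on one chain is
$$2\delta_1a_1b_1+2\sum_{j<r}(u_ja_ja_{j+1}+u_j'b_jb_{j+1})=\sum_{j\le r}2\delta_j\Big(a_j+\frac{u_j'}{\delta_j}b_{j+1}\Big)\Big(b_j+\frac{u_j}{\delta_j}a_{j+1}\Big).$$
Thus $H_0=X_0^\top Y_0X_0$, where $Y_0$ has eigenvalues $\pm\delta_j$ on $(e_{a_j}\pm e_{b_j})/\sqrt2$. The matrix $X_0-I$ has at most one nonzero entry in each row and column. These entries have absolute values
$$|u_j|/\delta_j=M^{1/2}\sqrt{\delta_{j+1}/\delta_j},\qquad|u_j'|/\delta_j=M^{-1/2}\sqrt{\delta_{j+1}/\delta_j}.\tag{4}$$
In design (a) they equal $M^{-1}$ and $M^{-2}$. So $Z=H_0\sim Y_0$, which finishes that case. The remaining steps concern design (b).

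**Step 3: tuning one resonator.** Let $M^{-8s}/4\le\varepsilon\le M^{-8s}$. The matrix $W-\varepsilon D_B$ is a sum of contributions from individual edges, so we first consider the edges of one resonator alone.

Eliminating the leaves of one of its combs gives a tridiagonal matrix $K$ on the spine. Its diagonal entries are $M/\varepsilon+O(1)$ and its off-diagonal entries are 1. Hence $\|K^{-1}\|=O(\varepsilon/M)$.

Put $\alpha_h=(K^{-1})_{1h}$ and $\alpha_{s+1}=0$. For $h<s$ we have $\alpha_h+K_{h+1,h+1}\alpha_{h+1}+\alpha_{h+2}=0$. If $\alpha_s$ were zero, all the $\alpha_h$ would vanish, which is impossible. Backward induction now gives
$$0<|\alpha_{h+1}|\le\varepsilon|\alpha_h|\quad(h<s),\qquad|\alpha_1|\le\varepsilon.\tag{5}$$

On any union of dimers, the block of $W$ has inverse $O(1/M)$. Subtracting $\varepsilon D_B=O(\varepsilon M)$ changes this inverse by $O(\varepsilon/M)$. Apply this to the wire of the resonator. By Step 2 and symmetry, the Schur complement of the resonator onto $w,w'$ is
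$$\begin{pmatrix}-\omega_0&\omega\\\omega&-\omega_0\end{pmatrix},\qquad\omega_0=2\varepsilon+O(\varepsilon/M),\qquad\omega=M^{-8s}+O(\varepsilon/M).$$
The difference $\omega_0-\omega$ is continuous in $\varepsilon$ and changes sign on our interval. Fix $\varepsilon$ so that $\omega_0=\omega$.

**Step 4: attaching the backbone.** By the same estimate on inverses, the backbone edges have Schur complement $H=H_0+O(\varepsilon)$ on the sites. Let $\mathbf K$ be the direct sum of the matrices $K$ for the combs that contain sites. Let $R$ be the inclusion of the site coordinates into their spine coordinates. Woodbury's identity gives
$$(\mathbf K+RHR^\top)^{-1}=\mathbf K^{-1}-\mathbf K^{-1}RH_1R^\top\mathbf K^{-1},$$
where $H_1=H(I+R^\top\mathbf K^{-1}RH)^{-1}=H_0+O(\varepsilon)$.

Let $\Lambda$ be diagonal, with entry $\alpha_h$ at each site of level $h$. Put $U=\Lambda H_1\Lambda=O(\varepsilon^2)$. Viewing $w$ and $w'$ as vectors indexed by sites, the quadratic form of $Z$ is
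$$w^\top Uw-\omega\|w-w'\|^2.$$
In the orthonormal coordinates $x=(w+w')/\sqrt2$ and $y=(w-w')/\sqrt2$, twice this form is $(x+y)^\top U(x+y)-4\omega\|y\|^2$. Eliminating $y$ has multiplier $O(\varepsilon)$, and it gives
$$2Z\sim(U-4\omega I)\oplus\Lambda H_2\Lambda,$$
where
$$H_2=H_1-H_1\Lambda(U-4\omega I)^{-1}\Lambda H_1=H_0+O(\varepsilon).$$
The first summand is nearly diagonal, and all its signs are negative.

**Step 5: separating the levels.** Up to sign, each nonzero entry of $X_0^{-1}$ is a product of consecutive quantities from (4), alternating between the two kinds. The product telescopes, so it is at most $M^{3s/2}$. Each row and column has at most $s^2$ nonzero entries. Hence $\|X_0^{-1}\|\le M^{2s}$, and
$$H_2=X_0^\top(Y_0+F)X_0,\qquad\|F\|=O(M^{-4s}),\qquad\|Y_0^{-1}\|\le M^{3s}.$$

Eliminate the levels $1,\dots,s$ of $Y_0+F$ in order. The matrix $Y_0$ is block diagonal by level. As long as the error has norm at most $2\|F\|$, a step has multiplier $O(M^{-s})$ and multiplies the norm of the remaining error by at most $1+O(M^{-s})$. Since $sM^{-s}=o(1)$, this condition holds throughout. We obtain
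$$Y_0+F=X_1^\top(Y_0+F_1)X_1.$$
Here $F_1=O(M^{-4s})$ is block diagonal by level. The matrix $X_1-I$ is strictly block upper triangular, and each of its $s$ block rows has norm $O(M^{-s})$.

By (5), conjugation by $\Lambda$ only shrinks these block rows, so $\Lambda^{-1}X_1\Lambda=I+o(1)$. The entries of $\Lambda^{-1}X_0\Lambda-I$ are at most $1/M$ within a level, and at most $\varepsilon M^{3s/2}$ between levels. So $\Lambda^{-1}X_0\Lambda=I+o(1)$ as well. Therefore
$$\Lambda H_2\Lambda\sim\Lambda(Y_0+F_1)\Lambda.$$
The right side is nearly diagonal, because $\Lambda$ is a nonzero scalar on each level. Its positive basis vectors are $(e_{a_j}+e_{b_j})/\sqrt2$ in the $x$-coordinates. These are exactly the vectors $\psi_C$ of the four-node patches. ∎

The last lemma removes the weights.

**Lemma 5.** *There is $\tau=\tau(M,\gamma_0)$ with the following property. Each node $v$ of $B$ can be replaced by a set $V_v$ of $\tau d_v$ nodes, giving a simple $\tau$-regular graph $G$ in which:*

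1. *exactly $\gamma_0\tau^2W_{uv}$ edges join $V_u$ and $V_v$, for $u\ne v$;*
2. *the span of the vectors $\phi_{V_v}$ is invariant under $L$, and in this basis $L$ equals $\gamma_0(I-D_B^{-1/2}WD_B^{-1/2})$;*
3. *all eigenvalues of $L$ on the orthogonal complement exceed $\gamma_0$.*

*Proof.* Define densities
$$\theta_{uv}=\frac{\gamma_0W_{uv}}{d_ud_v}\quad(u\ne v),\qquad\theta_{vv}=\frac{1-\gamma_0}{d_v-1}.$$
They lie in $[0,1)$. Since $2\le d_v\le M+4$, they have a common denominator $Q$ that depends only on $M$ and $\gamma_0$.

Let $\Omega=\mathbb Z_Q^t\times\mathbb Z_Q$ and $\tau=|\Omega|$, with $t$ chosen below. Let $A_\theta$ be the symmetric 0/1 matrix on $\Omega$ whose entry at $((\xi,\eta),(\xi',\eta'))$ is 1 exactly when
$$\xi\cdot\xi'+\eta+\eta'\in\{1,\dots,\theta Q\}\pmod Q.$$
Its row sums are $\theta\tau$.

Expand the indicator of this set in characters of $\mathbb Z_Q$. The coefficients have absolute value at most 1. The matrix of a character $j\ne0$ is a tensor product of $t$ matrices of norm $\sqrt{Q\gcd(j,Q)}\le Q/\sqrt2$ and one matrix of norm $Q$. So $A_\theta$ has norm at most $Q\tau2^{-t/2}$ on vectors with zero sum.

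Let $V_v$ consist of $d_v$ copies of $\Omega$. Join a copy in $V_u$ to every different copy in $V_v$ using $A_{\theta_{uv}}$, allowing $u=v$. Every degree is then $\tau\gamma_0+\tau(1-\gamma_0)=\tau$, and statements 1 and 2 follow from the row sums.

The orthogonal complement splits into two invariant subspaces. On vectors that are constant on each copy and sum to zero on each $V_v$, the eigenvalues of $L$ are $1+\theta_{vv}$. On vectors that sum to zero on each copy, $A/\tau$ has norm at most $6(M+4)Q2^{-t/2}$, because each copy is joined to at most $6(M+4)$ others. Choose $t$ to make this less than $1-\gamma_0$. ∎

**Completing the proof.** Let $G$ be given by Lemma 5. It is connected, since $B$ is connected and hence the eigenvalue 0 of $L$ is simple.

Put $\gamma=\gamma_0(1-\varepsilon)$, and let $\iota$ be the isometry $e_v\mapsto\phi_{V_v}$. On its range, $\gamma I-L$ acts as $\gamma_0J$. So $P=\iota P_B\iota^\top$, and $k$ equals the number of intended patches.

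For an intended patch $C$, put $\tilde C=\bigcup_{v\in C}V_v$. For $v\in C$ and $z\in V_v$, Lemma 4 gives
$$x_z=\frac{\iota P_Be_v}{\sqrt{|V_v|}}=\frac{\mathbf 1_{\tilde C}}{|\tilde C|}+\frac{o(1)}{\sqrt{|V_v|}}.$$
Since $|\tilde C|\le4|V_v|$, every $\tilde C$ is sharp once $M$ is a large enough absolute constant. By Lemma 2, these sets form the unique optimum.

The bottleneck becomes a cut with $\kappa\gamma_0\tau^2$ edges. It bisects the $\kappa r$ patches that come from the pairs $a_j,b_j$, so its price is at least $0.06\kappa r$.

A path between the halves of the $j$-th such patch must traverse the part of some chain between $a_j$ and $b_j$. For $j\ge r/2$, this part has length $\Omega(r^2)$ in design (a) and $\Omega(s^3)$ in design (b).

Finally, take $\kappa=\lfloor m/(\gamma_0\tau^2)\rfloor$. Take $r$, or the even number $s$, as large as possible subject to $G$ having at most $n$ nodes. The size of $G$ is within constant factors of the size of $B$. In design (a) this gives $r=\Theta(\sqrt{n/m})$ and $\kappa r=\Theta(\sqrt{mn})$. In design (b) it gives $s=\Theta((n/m)^{1/3})$ and $\kappa r=\Theta(m^{1/3}n^{2/3})$. In both designs the distances above are $\Omega(n/m)$. ∎
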